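# Remotely Sensed Outcomes Identify Treatment Effects When Less Than Half of Each Image Is Disturbed

Claude

*Autonomous unpublished manuscript*

**Abstract**

An experiment that records satellite images but no outcomes can be combined with a labeled observational sample to identify a treatment effect. The existing identification theorem requires that, given the outcome, neither the treatment nor the sample changes the distribution of the image. We relax both requirements. An image has $p$ tiles, and up to $s$ of them may be disturbed, at unobserved locations that differ across units. No tile needs to have a stable distribution. We extend the identifying moment to this setting, recovering the existing theorem at $s=0$. The threshold is one half: no observational distribution guarantees identification if $2s\ge p$, and a generic one with rich enough tiles does if $2s<p$. The tiles need not be independent. When disturbances depend on the covered tiles through finitely many categories, we give a necessary and sufficient condition for identification. We also give a finite-sample confidence interval that shrinks at rate $n^{-1/2}$ whenever that condition holds.

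**Keywords:** Causal inference, data fusion, direct effects, error correction, satellite images.

## 1 Introduction

When surveys are expensive, researchers evaluate programs with remotely sensed variables (RSVs) such as satellite images. Rambachan, Singh, and Viviano (2025, Theorem 1) show how to do so when the outcome causes the image. They learn the distribution of the image given the outcome from an observational sample and carry it over to the experiment. Their theorem assumes that this distribution is the same in both samples (*stability*) and in both treatment arms (*no direct effect*).

Small objects violate these assumptions. A conservation program brings a machine onto a field. A cash transfer replaces a roof. Clouds cover parts of the experimental images, while the labeled images are clear. These objects appear in different places in different images, so there may be no feature that the researcher can trust.

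Our main contribution is to identify the treatment effect despite such disturbances. Each image has $p$ tiles, of which at most $s$ are disturbed. The location and content of a disturbance are unknown, and both may depend on the treatment and the outcome.

- Theorem 1 shows that the moment of Rambachan et al. remains valid for a class of representations that we call *immune*. When $s=0$, every representation is immune, and we recover their theorem. When disturbances depend on the covered tiles through finitely many categories, the effect is identified if and only if an unbiased immune representation exists.
- Theorem 2 shows that the threshold is $p\ge 2s+1$. Below it, every observational distribution fails. At or above it, a generic distribution with rich enough tiles succeeds, even if disturbances depend arbitrarily on what they cover.
- Proposition 2 gives an immune representation in closed form when dependence between tiles is local.

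Our secondary contribution is inference. With an infinite-dimensional nuisance, identification does not usually imply estimability at the parametric rate. With finitely many categories, here it does, even for continuous tiles (Theorem 3).

### 1.1 Related Work

The closest result is Theorem 1 of Rambachan et al. (2025). Their June 2026 revision states it for finitely many outcome values, under the same two assumptions. That revision also announces an extension to direct effects in its Section 5.5. We have not seen that section, and our comparisons are with the main theorem. The same invariance underlies prevalence correction (Rogan and Gladen, 1978) and label shift (Lipton et al., 2018); see Dell and Rambachan (2026) for a review. In a related missing-data model, Chen, Simchi-Levi, and Xiong (2026) limit the size of a violation and obtain bounds. We limit its extent within each image and obtain point identification.

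Several methods allow an unknown set of invalid variables. Kang et al. (2016) establish a majority rule for instruments. Sun et al. (2023) and Yu et al. (2025) construct moments that hold whichever instruments or proxies are invalid, an idea that we adopt. In these papers the invalid set is common to all units, so some variables are valid in the population. In our model none need be. The models are not nested, since we restrict how a disturbance depends on the other tiles. The sparse joint shift of Chen, Zaharia, and Zou (2022) is a special case of our assumption with a common set. Unit-specific locations appear in the cellwise contamination model of Alqallaf et al. (2009). Latent class methods (Hall and Zhou, 2003; Allman et al., 2009) avoid stability, but they need conditional independence in the experiment, which disturbances can destroy.

Our unbiased representations strengthen the representer condition of Li, Miao, and Tchetgen Tchetgen (2023). In general inverse problems, a condition of this type is strictly stronger than identification (Severini and Tripathi, 2012). We close that gap in our model with a standard argument about von Neumann regular rings (Goodearl, 1979). Working with the linear span of local errors is an idea from quantum coding (Knill and Laflamme, 1997), where approximate codes also reach one half (Crépeau et al., 2005). Proposition 2 adapts majority decoding (von Neumann, 1956). Li, Han, and Ma (2026) build finite-sample confidence regions from constraints under exact label shift.

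## 2 Model and Assumptions

### 2.1 Goal: Identification from Disturbed Images

Units are independent and identically distributed. In the experimental sample ($S=e$) we observe a binary treatment $D$ and the RSV $R$. In the observational sample ($S=o$) we observe $R$ and an outcome $Y$ with values $y_1<\dots<y_K$, where $K\ge2$. The two variables $D$ and $Y$ are never observed together. We suppress covariates; the identification results apply at each covariate value.

**Definition 1 (Causal parameter).** The target is $\theta=\mu(1)-\mu(0)$, where $\mu(d)=\mathbb E\{Y(d)\mid S=e\}$.

**Assumption 1 (Design).** We have $Y=Y(D)$ and $D\perp\{Y(0),Y(1)\}\mid S=e$. Each event $\{S=e,D=d\}$ and $\{S=o,Y=y_k\}$ has positive probability.

Let $Q_d$ be the law of $R$ given $(S=e,D=d)$. Let $F_k$ be its law given $(S=o,Y=y_k)$, and write $F=(F_1,\dots,F_K)$. The data reveal $Q_0$, $Q_1$, and $F$.

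### 2.2 Main Assumption: Stability Outside a Hidden Set

Write $R=(R_1,\dots,R_p)$, where each *tile* $R_j$ takes values in a standard Borel space. A tile can be a patch of pixels, a spectral band, or a date. For $b\subseteq[p]=\{1,\dots,p\}$, let $R_b$ collect the tiles in $b$ and $R_{-b}$ the others.

Each tile has a *label* $W_j=w_j(R_j)$, for a known measurable function $w_j$. The label describes the aspects of the tile on which a disturbance may depend. Let $F_k^{b,w}$ be the law of $R_{-b}$ given $W_b=w$ under $F_k$. For $b=\varnothing$ it is $F_k$.

**Assumption 2 (Stability outside at most $s$ tiles).** Each experimental unit has an unobserved set $B\subseteq[p]$ with $|B|\le s$, and an unobserved vector $W^*$ of labels for the tiles in $B$. Conditional on $(S=e,D=d,Y=y_k,B=b)$:

i. the law of $W^*$ is absolutely continuous with respect to the law of $W_b$ under $F_k$;

ii. the law of $R_{-b}$ given $(W^*=w,R_b)$ is $F_k^{b,w}$.

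Nothing else restricts the joint law of $(D,Y,B,W^*,R_B)$. Stability and no direct effect together give $R\perp(S,D)\mid Y$, which implies Assumption 2 with $B=\varnothing$.

Finer labels make the assumption weaker. We call disturbances *opaque* if the labels are constant, and *unrestricted* if $W_j=R_j$. We say that labels are *finite* if each takes finitely many values. Finite labels cover opaque disturbances of arbitrary images and unrestricted disturbances of digital images.

**Example 1 (Machines and clouds).** Suppose an undisturbed image $R^*$ has law $F_k$ given $(D,Y=y_k)$. A set $B$ of at most $s$ tiles is drawn independently of $R^*$ given $(D,Y)$. Tiles outside $B$ are unchanged. Tiles in $B$ become any function of $(D,Y,B)$, their original labels, and independent noise. Then Assumption 2 holds, with $W^*$ equal to the original labels. A machine or a thick cloud is opaque, while thin haze depends on what lies beneath it. ▲

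A *model* is a distribution that satisfies Assumptions 1 and 2. We say that $F$ *identifies* $\theta$ if any two models with observational laws $F$ and the same $(Q_0,Q_1)$ have the same $\theta$.

## 3 Main Result: Identification

### 3.1 The Existing Formula May Be Biased on Every Tile

Let
$$\Delta^e=\frac{1\{D=1,S=e\}}{\Pr(D=1,S=e)}-\frac{1\{D=0,S=e\}}{\Pr(D=0,S=e)}.$$
For $Y\in\{0,1\}$, define $\Delta^o$ in the same way with $(Y,o)$ in place of $(D,e)$. A *representation* is a bounded measurable function $H(R)$. The conditional moment of Rambachan et al. is equivalent to
$$\mathbb E\{H(R)(\Delta^e-\theta\Delta^o)\}=0 \tag{1}$$
for every representation.

**Proposition 1 (Unanimous bias).** Let $Y\in\{0,1\}$, $1\le s\le p$, and $\pi\in(0,1)$. Suppose that observational tiles are independent with common law $P_y$ given $Y=y$, where $P_0\ne P_1$. There is a model with opaque disturbances and $\mu(0)=\mu(1)=\pi$ in which
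$$\frac{\mathbb E(H\Delta^e)}{\mathbb E(H\Delta^o)}=\frac{s(1-\pi)}{p}$$
for every additive representation $H=\sum_jh_j(R_j)$ with $\mathbb E(H\Delta^o)\neq0$. In another such model, the ratio is $-s\pi/p$.

The true effect is zero, yet all tiles report the same nonzero effect. Taking the median across tiles does not remove the bias, and comparing tiles does not detect it.

### 3.2 Main Result: An Exact Identification Criterion

We first describe the possible experiments when labels are finite. Let $\mathcal I$ be the set of triples $i=(k,b,w)$ with $|b|\le s$ and $F_k(W_b=w)>0$. Write $y(i)=y_k$, $b(i)=b$, and $G_i=F_k^{b,w}$. Let $\nu(1)$ denote the total mass of a measure $\nu$.

**Lemma 1 (Mixture form).** Suppose labels are finite. The pairs $(Q_d,\mu(d))$, $d=0,1$, arise from a model with observational laws $F$ if and only if, for each $d$, there are nonnegative measures $\nu_i$ on the tiles in $b(i)$ such that
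$$\sum_i\nu_i(1)=1,\qquad Q_d=\sum_{i}\nu_i\otimes G_i,\qquad \mu(d)=\sum_i y(i)\,\nu_i(1). \tag{2}$$

Lemma 1 describes the sharp identified set, but it involves unknown distributions of image content. We eliminate them by the choice of representation.

**Definition 2 (Immune representation).** Let $m_k=\int H\,dF_k$. A representation $H$ is *immune* if, for every $k$, every $|b|\le s$, and $F_k$-almost every $w$,
$$\int H(r_b,r_{-b})\,F_k^{b,w}(dr_{-b})=m_k\quad\text{for all } r_b. \tag{3}$$
It is *unbiased* if $m_k=y_k$ for all $k$.

In words, pasting any content onto at most $s$ tiles leaves the conditional mean of $H$ unchanged. Condition (3) involves only the observational distribution.

For each tile, fix an increasing sequence of finite partitions that generates its $\sigma$-field. The products of cells from the $\ell$th partitions are the *level-$\ell$ cells*. A *step function* is constant on the cells of some level.

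**Theorem 1 (Identification by immune representations).** Suppose Assumptions 1 and 2 hold.

i. Every immune representation satisfies
$$\mathbb E\{H(R)\mid S=e,D=d\}=\sum_km_k\Pr\{Y(d)=y_k\mid S=e\}. \tag{4}$$
In particular, it satisfies (1) when $Y\in\{0,1\}$. If it is unbiased, then $\theta=\mathbb E\{H(R)\Delta^e\}$.

ii. If labels are finite, no other representation satisfies (4) in every model with observational laws $F$.

iii. If labels are finite, the following are equivalent:

- (a) $F$ identifies $\theta$;
- (b) an unbiased immune representation exists;
- (c) an unbiased immune step function exists.

At $s=0$, condition (3) is automatic, so part (i) is the theorem of Rambachan et al. For binary outcomes, any immune $H$ with $\mathbb E(H\Delta^o)\ne0$ becomes unbiased after an affine transformation. With finite labels, their ratio formula therefore recovers $\theta$, for a suitable $H$, whenever $F$ identifies it.

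The substantive implication is (a)$\Rightarrow$(c). It needs no smoothness, density bound, or closed-range condition on $F$.

### 3.3 The Threshold Is One Half

**Theorem 2 (Sharp threshold).**

i. Let $p\le2s$. For every $F$ and every choice of labels, there is an experiment whose identified set for $\theta$ is all of $[y_1-y_K,\;y_K-y_1]$.

ii. Let $p\ge2s+1$. There is a finite $q_0=q_0(p,s,K)$ with the following property. Partition each tile space into $q\ge q_0$ cells, on each of which the label is constant. There is a polynomial $\Gamma$ in the $Kq^p$ cell probabilities of $F$ such that an unbiased immune representation exists whenever $\Gamma\ne0$. The polynomial is nonzero at Lebesgue-almost every point of the product of $K$ simplices. For opaque disturbances, one may take $q_0=K(s+1)$.

iii. Let $p\ge2s+1$, let each tile take values in $[0,1]^m$, and let disturbances be unrestricted. Consider $K$-tuples of positive continuous densities under the supremum norm. A dense set of tuples has an unbiased immune representation, and a dense $G_\delta$ set identifies $\theta$.

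For digital tiles with at least $q_0$ values, part (ii) allows unrestricted disturbances. Its conclusion holds on an open set of full measure. It therefore relies neither on independence between tiles nor on images that reveal the outcome with certainty. For a binary outcome and one opaque disturbance per image, three tiles with four cells each suffice.

**Remark 1 (Sparsity alone is not enough).** Assumption 2 prevents a disturbance from being tailored to the rest of the image. Some such restriction is necessary. Suppose tiles take finitely many values and $F_1$ is strictly positive. Because $F_2-F_1$ has mass zero, it is a nonnegative combination of differences $\delta_{r'}-\delta_r$ in which $r$ and $r'$ differ in one tile. For small $\varepsilon>0$, changing at most one tile per image can therefore turn $F_1$ into $(1-\varepsilon)F_1+\varepsilon F_2$.

### 3.4 A Closed Form under Local Dependence

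For a set $J$ of $2s+1$ tiles, define the majority polynomial
$$M(t)=\sum_{a\subseteq J,\ |a|>s}\ \prod_{j\in a}t_j\prod_{j\in J\setminus a}(1-t_j),\qquad t\in\mathbb R^J.$$

**Proposition 2 (Majority formula).** Suppose that for each $j\in J$ and each $k$ there is a bounded function $h_{jk}$ with
$$\mathbb E\{h_{jk}(R_j)\mid S=o,Y,R_{-j}\}=1\{Y=y_k\}. \tag{5}$$
Then $H(R)=\sum_ky_kM\big((h_{jk}(R_j))_{j\in J}\big)$ is unbiased and immune, for any labels.

If $K=2$ and observational tiles are independent given $Y$, then $F$ identifies $\theta$ if and only if at least $2s+1$ tiles have different laws under $F_1$ and $F_2$.

For $Y\in\{0,1\}$ and $s=1$, let $h_j$ be the function in (5) for the outcome value $1$. Then
$$\theta=\mathbb E\{(h_1h_2+h_1h_3+h_2h_3-2h_1h_2h_3)\,\Delta^e\}.$$
Proposition 2 removes the bias in Proposition 1 whenever $2s<p$. It also allows Markov dependence. If the interior of a tile is independent of the other tiles given $Y$ and the tile's border, it suffices that $h_{jk}$ have mean $1\{Y=y_k\}$ given $Y$ and that border.

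## 4 Estimation and Inference

In this section labels are finite and $\mathcal I$ is known. The latter is automatic for opaque disturbances, and it holds whenever all label patterns are known to be possible.

Let $n$ be the sample size. Consider the two experimental arms and the $|\mathcal I|$ observational subsamples $\{Y=y_k,W_b=w\}$. Let $n_{\min}$ be the smallest of their sizes. Let $N_\ell$ be the number of level-$\ell$ cells, and let $\|\cdot\|_1$ sum absolute values over cells.

**Algorithm 1 (Confidence interval).** If $n_{\min}=0$, report $[y_1-y_K,\,y_K-y_1]$. Otherwise, for $\ell=1,\dots,n$:

1. Compute the empirical level-$\ell$ cell frequencies $\widehat Q_d$ and $\widehat G_i$.
2. Set $\varepsilon_\ell=\big[\sqrt{N_\ell}+\sqrt{2\log\{2^\ell(|\mathcal I|+2)/\alpha\}}\,\big]/\sqrt{n_{\min}}$.
3. For each $d$, let $\widehat I_{d\ell}$ be the range of $\sum_iy(i)\nu_i(1)$ over nonnegative cell masses $\nu_i$ satisfying
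$$\sum_i\nu_i(1)=1,\qquad\Big\|\widehat Q_d-\sum_i\nu_i\otimes\widehat G_i\Big\|_1\le2\varepsilon_\ell.$$

Report $\widehat C=\bigcap_{\ell\le n}\{t_1-t_0:\ t_1\in\widehat I_{1\ell},\ t_0\in\widehat I_{0\ell}\}$.

The endpoints in step 3 solve linear programs.

**Theorem 3 (Identification implies the parametric rate).** Suppose Assumptions 1 and 2 hold with finite labels and known $\mathcal I$.

i. For every $n$ and $F$, there is an event of probability at least $1-\alpha$ on which $\widehat C$ contains the entire identified set for $\theta$.

ii. If an unbiased immune $H$ is constant on level-$\ell$ cells and $\ell\le n$, then on that event every point of $\widehat C$ is within $8\|H\|_\infty\varepsilon_\ell$ of $\theta$.

iii. If $F$ identifies $\theta$, then $\widehat C$ has length $O_p(n^{-1/2})$.

The algorithm does not need to know $H$, its level, or whether it exists. Parts (i) and (ii) also hold when the tile partitions are learned from an independent sample, by conditioning on that sample. The learner needs neither a rate of convergence nor a limit.

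## 5 Recommendations for Practice

Choose tiles large enough to be informative, and numerous enough that a disturbance touches fewer than half of them. Agreement between tile-level estimates is not evidence against direct effects, as Proposition 1 shows. Instead, report $\widehat C$ for several values of $s$, starting from $s=0$. An empty interval rejects the model at level $\alpha$.

Robustness has a cost. The constant in Theorem 3 and the size of the linear programs can grow exponentially in $p$, and we do not claim efficiency. We have not determined the smallest $q_0$. For continuous tiles with unrestricted disturbances, we prove identification but no general rate.

# Appendix

## A Bias Proof

**Proof of Proposition 1.** Leave the control arm undisturbed. In the treated arm, choose $s$ tiles uniformly at random and replace them with independent draws from $P_1$. For each tile, the treated marginal minus the control marginal is
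$$\tfrac sp\big[P_1-\{\pi P_1+(1-\pi)P_0\}\big]=\tfrac{s(1-\pi)}p(P_1-P_0).$$
Integrate $h_j$ and sum over $j$. Drawing the replacements from $P_0$ gives the second model. □

## B Identification Proofs

### B.1 Proof of Lemma 1

Given a model, set
$$\nu_i(\cdot)=\Pr(Y=y_k,\,B=b,\,W^*=w,\,R_b\in\cdot\mid S=e,D=d).$$
Assumption 2 gives the first two equations in (2), and Assumption 1 gives the third.

Conversely, for each arm draw $i=(k,b,w)$ with probability $\nu_i(1)$. Set the outcome, hidden set, and hidden labels to $(y_k,b,w)$, and draw the image from $\{\nu_i/\nu_i(1)\}\otimes G_i$. Make both draws independently of $D$, and reveal the one for arm $D$. This is a model with the required properties. □

### B.2 Generalized Inverses

Let $\mathcal S$ be the space of step functions with values in $\mathbb R^{\mathcal I}$. For $c\subseteq[p]$, let $\mathfrak A_c$ be the linear span of the operators on $\mathcal S$ of the form
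$$(Tf)(r)=g(r_{-c})\int f(r_c,x)\cdot\lambda(dx). \tag{6}$$
Here $g$ is an $\mathbb R^{\mathcal I}$-valued step function and $\lambda$ is an $\mathbb R^{\mathcal I}$-valued finite signed measure, both on the tiles outside $c$. For $c=[p]$, the span consists of all constant matrices, including the identity. Let $\mathfrak A=\sum_c\mathfrak A_c$.

**Lemma B.1.** $\mathfrak A$ is an algebra. For every $T\in\mathfrak A$ there is $U\in\mathfrak A$ with $TUT=T$.

*Proof.* We proceed in three steps.

1. *Products.* Let $T$ and $T'$ have the form (6), with data $(c,g,\lambda)$ and $(c',g',\lambda')$. By linearity, assume $g'=v\prod_{j\notin c'}g'_j$ for a vector $v$ and scalar step functions $g'_j$ of single tiles. Let $\kappa$ be the marginal, on the tiles in $c'\setminus c$, of the scalar measure $\big(\prod_{j\notin c\cup c'}g'_j\big)(v\cdot\lambda)$. By Fubini's theorem, $TT'$ has the form (6) with data
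$$\Big(c\cap c',\quad g\prod_{j\in c\setminus c'}g'_j,\quad\lambda'\otimes\kappa\Big).$$
Thus $\mathfrak A_c\mathfrak A_{c'}\subseteq\mathfrak A_{c\cap c'}$.

2. *A single set $c$.* An element $T\in\mathfrak A_c$ is the identity on the tiles in $c$, tensored with a finite-rank operator $\sum_tg_t\lambda_t$. Choose this expansion so that the functions $g_t$ are linearly independent and so are the functionals $\lambda_t$. There are step functions $g_t^*$ with $\lambda_t(g^*_{u})=1\{t=u\}$. There are finitely supported measures $\lambda_t^*$ with $\lambda^*_t(g_{u})=1\{t=u\}$. The element $U\in\mathfrak A_c$ defined by $\sum_tg_t^*\lambda_t^*$ satisfies $TUT=T$.

3. *Induction.* List the subsets $c_1,\dots,c_{2^p}$ in order of nondecreasing size. By step 1, each $\mathfrak J_t=\sum_{u\le t}\mathfrak A_{c_u}$ is a two-sided ideal. The claim holds on $\mathfrak J_0=\{0\}$. Suppose it holds on $\mathfrak J_{t-1}$, and let $T=T_0+T_1$ with $T_0\in\mathfrak A_{c_t}$ and $T_1\in\mathfrak J_{t-1}$. Step 2 gives $U_0$ with $T_0U_0T_0=T_0$. Then $T'=T-TU_0T$ lies in $\mathfrak J_{t-1}$, so $T'U'T'=T'$ for some $U'\in\mathfrak A$. Hence
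$$T=TU_0T+T'U'T'=T\{U_0+(I-U_0T)U'(I-TU_0)\}T.\qquad\square$$

### B.3 Proof of Theorem 1

*Part (i).* By Assumption 2 and (3),
$$\mathbb E\{H(R)\mid S=e,D,Y=y_k,B,W^*,R_B\}=m_k\quad\text{almost surely.}$$
Averaging and using Assumption 1 gives (4). Differencing across arms gives the other claims.

*Part (ii).* Suppose (3) fails at $i=(k,b,w)$ and $r_b$. In Lemma 1, take $\nu_i=\delta_{r_b}$ and set all other measures to zero. Then (4) fails.

*Part (iii).* Clearly (c) implies (b), and (b) implies (a) by part (i). Assume (a).

We first claim that, for finite signed measures $\nu_i$,
$$\sum_i\nu_i\otimes G_i=0\quad\Longrightarrow\quad\sum_iy(i)\nu_i(1)=0. \tag{7}$$
The Jordan decompositions give $\sum_i\nu_i^+\otimes G_i=\sum_i\nu_i^-\otimes G_i$. If the common mass is zero, there is nothing to prove. Otherwise, normalize it to one. By Lemma 1, the two sides describe treated arms with the same law $Q_1$. Pair them with the same control arm. By (a), they have the same $\mu(1)$, which proves (7).

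Next fix $i_0\in\mathcal I$ and define $A\in\mathfrak A$ by
$$(Af)_i(r)=\int f_{i_0}(r_{b(i)},x)\,G_i(dx).$$
Let $\mathbf y\in\mathcal S$ be the constant function with coordinates $y(i)$. It suffices to solve $Af=\mathbf y$ in $\mathcal S$, since $f_{i_0}$ is then an unbiased immune step function.

By Lemma B.1, choose $U\in\mathfrak A$ with $AUA=A$. Fix a coordinate $i_1$ and a point $r$, and define
$$\Lambda(f)=\{(I-AU)f\}_{i_1}(r).$$
Since $I-AU\in\mathfrak A$, formula (6) shows that $\Lambda(f)=\sum_i\int f_i\,d\Lambda_i$ for finite signed measures $\Lambda_i$. Let $\nu_i$ be the marginal of $\Lambda_i$ on the tiles in $b(i)$.

Because $\Lambda A=0$, the measure $\sum_i\nu_i\otimes G_i$ integrates every scalar step function to zero. The cells generate the $\sigma$-field, so this measure is zero. By (7), $\Lambda(\mathbf y)=\sum_iy(i)\nu_i(1)=0$. As $i_1$ and $r$ were arbitrary, $\mathbf y=A(U\mathbf y)$. □

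### B.4 Separating Local Operators

Identify $\mathbb R^{[q]^p}$ with $(\mathbb R^q)^{\otimes p}$. Let $\mathcal E_s$ be the span of the operators that act on at most $s$ factors and as the identity on the others.

**Lemma B.2.** Let $p\ge2s+1$. For all sufficiently large $q$, there are vectors $V_1,\dots,V_K\in\mathbb R^{[q]^p}$ such that
$$(E_1,\dots,E_K)\mapsto\sum_kE_kV_k$$
is injective on $\mathcal E_s^K$.

*Proof.* Constants in $O(\cdot)$ depend only on $(p,s,K)$.

1. *Sparse tests detect every local operator.* Let $e_x$ denote standard basis vectors, and define subsets of $\mathbb R^q$ by
$$\Psi=\{e_x\}_{x\le q}\cup\{e_x+e_{x+1}\}_{x<q},\qquad\Phi=\{e_x\}_{x\le q}\cup\{e_x-e_{x+1}\}_{x<q}.$$
Call $(\phi,\psi)\in\Phi\times\Psi$ admissible if $\phi^\top\psi=0$. A matrix $T$ with $\phi^\top T\psi=0$ for all admissible pairs is diagonal with equal diagonal entries. These functionals therefore span the dual of the space $\mathcal Z$ of traceless matrices.

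   Every $E\in\mathcal E_s$ can be written as $\sum_{|b|\le s}E^{b}\otimes I_{-b}$ with $E^b\in\mathcal Z^{\otimes b}$. If $E\ne0$, take an inclusion-maximal $b$ with $E^b\ne0$. There are admissible pairs $(\phi_j,\psi_j)_{j\in b}$ whose tensor products $\phi_b,\psi_b$ satisfy $\phi_b^\top E^b\psi_b\neq0$. Then
$$(\phi_b\otimes e_z)^\top E\,(\psi_b\otimes e_z)=\phi_b^\top E^b\psi_b\ne0\quad\text{for every }z\in[q]^{-b}. \tag{8}$$
Indeed, a term whose set omits some $j\in b$ contains the factor $\phi_j^\top\psi_j=0$, and terms with strictly larger sets vanish by maximality.

2. *A random construction.* Let $L=4s+1$, and choose disjoint sets $Z_1,\dots,Z_L\subseteq[q]$ of size $\lfloor q/L\rfloor$. Consider all indices $\tau=(k,b,\psi_b,l)$ with $k\le K$, $|b|\le s$, $\psi_b$ a tensor product of members of $\Psi$, and $l\le L$. Draw $z_\tau$ uniformly from $Z_l^{-b}$, independently across $\tau$. Set $v_\tau=\psi_b\otimes e_{z_\tau}$. Let $V_k$ be the sum of the $v_\tau$ with first index $k$.

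   Call two vectors *far* if every support point of one differs from every support point of the other in more than $s$ coordinates. If $u$ and $v$ are far, then $u^\top Ev=0$ for all $E\in\mathcal E_s$.

   A *target* is a tuple $(k,b,\psi_b,\phi_b)$. It is *isolated* if, for some $\tau=(k,b,\psi_b,l)$, the vector $u_l=\phi_b\otimes e_{z_\tau}$ is far from every $v_{\tau'}$ with $\tau'\ne\tau$. Suppose all targets are isolated and some $E_k\ne0$. Take the target that step 1 supplies for $E_k$. By (8),
$$u_l^\top\sum_{k'}E_{k'}V_{k'}=u_l^\top E_kv_\tau\ne0.$$
It remains to show that all targets are isolated with positive probability.

3. *The supports are spread out.* For $|a|\le s$ and $x\in[q]^a$, let $N(a,x)$ count the indices $\tau$ for which some support point of $v_\tau$ equals $x$ on $a$. This is a sum of independent Bernoulli variables. Each symbol lies in the support of at most three members of $\Psi$, so
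$$\mathbb E N(a,x)\le KL\sum_{|b|\le s}3^{|a\cap b|}(2q)^{|b\setminus a|}\lfloor q/L\rfloor^{-|a\setminus b|}=O(q^{s-|a|}).$$
Chernoff's inequality gives $\Pr(N\ge t)\le2^{-t}$ for $t\ge6\,\mathbb EN$. There are $O(q^s)$ pairs $(a,x)$. Hence, with probability $1-O(q^s2^{-\sqrt q})$,
$$N(a,x)\le q^{s-|a|+1/2}\quad\text{for all }(a,x). \tag{9}$$

4. *Isolation.* Fix a target. Call its $L$ indices $(k,b,\psi_b,l)$ *own*, and all others *foreign*. The vector $u_l$ is far from the own vectors with $l'\ne l$, because their support points differ on all $p-|b|>s$ coordinates outside $b$.

   Condition on the foreign draws, and suppose their counts obey (9). If $u_l$ is not far from a foreign vector, two support points agree on some set $a$ of size $s+1$, because $p-s\ge s+1$. Fix $a$. By (9), at most $2^sq^{s-|a\cap b|+1/2}$ foreign vectors match a support point of $\phi_b$ on $a\cap b$. Each has at most $2^s$ support points. The draw $z_\tau$ matches a given one on $a\setminus b$ with probability at most $\lfloor q/L\rfloor^{-|a\setminus b|}$. Summing over $a$, the probability that $u_l$ fails is
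$$O\big(q^{s+1/2-(s+1)}\big)=O(q^{-1/2}).$$

   The $L$ failures are conditionally independent. Thus the probability that (9) holds and the target is not isolated is $O(q^{-L/2})=O(q^{-2s-1/2})$. There are $O(q^{2s})$ targets, so all are isolated with probability tending to one. □

### B.5 Proof of Theorem 2

*Part (i).* Choose $a\subseteq[p]$ with $|a|\le s$ and $p-|a|\le s$. Let $Q$ be the product of the marginal of $F_1$ on $a$ and the marginal of $F_K$ off $a$. As in Example 1, $Q$ arises from outcome $y_1$ by replacing the tiles outside $a$. It also arises from outcome $y_K$ by replacing the tiles in $a$. Mixing these two explanations in any proportion, separately in each arm, gives $Q_0=Q_1=Q$ and any $\mu(0),\mu(1)\in[y_1,y_K]$.

*Part (ii).* Let $\bar F_k\in\mathbb R^{[q]^p}$ list the cell probabilities of $F_k$. Using a basis of each copy of $\mathcal E_s$, write the map $(E_k)_k\mapsto\sum_kE_k\bar F_k$ as a matrix. Each column is linear in one $\bar F_k$. By Lemma B.2, some minor $\Gamma$ that uses all columns is a nonzero polynomial. It is homogeneous in each $\bar F_k$, so it remains a nonzero polynomial under the constraints $\mathbf 1^\top\bar F_k=1$. Its zero set in the product of simplices therefore has measure zero.

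If $\Gamma\ne0$, the map is injective. Hence there is a vector $H$ with
$$H^\top E\bar F_k=y_k\,\mathbf 1^\top E\bar F_k\quad\text{for all }k\text{ and }E\in\mathcal E_s. \tag{10}$$
Take $E=(e_{x}\mathbf 1_w^\top)\otimes I_{-b}$, where $x\in[q]^b$ and $\mathbf 1_w$ indicates the cells in $[q]^b$ with label $w$. Dividing (10) by $F_k(W_b=w)$ gives (3) with $m_k=y_k$.

For opaque disturbances, apply the same argument to the map
$$(\nu_{kb})_{k,\,|b|\le s}\mapsto\sum_{k,b}\nu_{kb}\otimes\bar F_{k,-b},$$
where $\bar F_{k,-b}$ is the marginal off $b$. If this map is injective, the functional $\sum_{k,b}y_k\nu_{kb}(1)$ factors through it, which again gives $H$. So we need only one point of injectivity when $q\ge K(s+1)$.

Choose distinct symbols $x_{kl}$ for $k\le K$ and $0\le l\le s$. Let $\bar F_k$ be uniform on the $s+1$ constant words $(x_{kl},\dots,x_{kl})$. Suppose some $\nu_{kb}\ne0$, and take $b$ inclusion-maximal for that $k$. Pick $r_b$ with $\nu_{kb}(r_b)\ne0$, and pick $l$ such that $x_{kl}$ does not occur in $r_b$. Consider the word equal to $r_b$ on $b$ and to $x_{kl}$ elsewhere. It differs from every other constant word in at least $p-s>s$ coordinates, so those words contribute no mass to it. From the word of $x_{kl}$, only sets containing $b$ contribute, and by maximality only $b$ does. The resulting mass is $\nu_{kb}(r_b)/(s+1)\neq0$, so the map is injective.

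*Part (iii).* Let $\beta_1,\dots,\beta_q$ be the tensor Bernstein polynomials of a given degree on $[0,1]^m$, normalized to integrate to one. Let $\beta^*_1,\dots,\beta_q^*$ be the $L^2$-dual basis of their span. The span contains the constants, so $\sum_x\beta_x^*=1$. For a word $x$, write $\beta_x$ and $\beta_x^*$ for the products over its tiles.

By Bernstein approximation, any tuple of positive continuous densities is a uniform limit, as the degree grows, of tuples $f_k=\sum_{x\in[q]^p}\bar F_k(x)\beta_x$ with positive probability vectors $\bar F_k$. By part (ii), an arbitrarily small perturbation makes (10) solvable. Put $\widetilde H=\sum_xH(x)\beta_x^*$. Then
$$\begin{aligned}\int\widetilde H(r_b,r_{-b})f_k(w,r_{-b})\,dr_{-b}&=\sum_{x,x'\in[q]^b}\beta^*_{x}(r_b)\beta_{x'}(w)\sum_{z\in[q]^{-b}}H(x,z)\bar F_k(x',z)\\&=y_k\int f_k(w,r_{-b})\,dr_{-b}.\end{aligned}$$
The second equality uses (10) with $E=(e_xe_{x'}^\top)\otimes I_{-b}$. Thus $\widetilde H$ is unbiased and immune, which proves the first claim.

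Let $\mathcal U_\varepsilon$ be the set of tuples for which some representation satisfies
$$\sup_{k,b,w,r_b}\Big|\int H(r_b,\cdot)\,dF_k^{b,w}-y_k\Big|<\varepsilon.$$
This set is dense by the first claim. It is open because conditional densities depend continuously, in supremum norm, on a positive continuous density. The space of tuples is an open subset of a complete metric space, so $\bigcap_t\mathcal U_{1/t}$ is a dense $G_\delta$ by Baire's theorem.

On $\mathcal U_\varepsilon$, the proof of Theorem 1(i) gives $|\int H\,dQ_d-\mu(d)|\le\varepsilon$ in every model. Two models with the same data therefore have effects within $4\varepsilon$ of each other. On the intersection, their effects are equal. □

### B.6 Proof of Proposition 2

Fix $k$ and $|b|\le s$, and let $\iota=1\{Y=y_k\}$. Applying (5) to one tile at a time gives, for every $a\subseteq J\setminus b$,
$$\mathbb E\Big\{\prod_{j\in a}h_{jk}(R_j)\ \Big|\ S=o,Y,W_b\Big\}=\prod_{j\in a}\iota.$$
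The polynomial $M$ is affine in each argument. Its conditional mean, with $r_b$ held fixed, is therefore obtained by setting all arguments outside $b$ equal to $\iota$. Only finitely many monomials occur, so the exceptional null set does not depend on $r_b$.

At least $s+1$ arguments now equal $\iota$. If $\iota=0$, every term of $M$ has a zero factor. If $\iota=1$, the identity $M(t)=1-M(\mathbf 1-t)$ gives $M=1$. The conditional mean is thus $\iota$. Multiplying by $y_k$ and summing over $k$ proves the first claim.

Now let $K=2$ with conditionally independent tiles. A tile whose two laws differ satisfies (5) with affine functions of a suitable indicator. This proves sufficiency. If at most $2s$ tiles have different laws, split them into two sets of size at most $s$. Take the product law that follows $F_1$ on the first set, $F_2$ on the second, and the common marginals elsewhere. It arises from either outcome, so $F$ does not identify $\theta$. □

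## C Estimation and Inference Proofs

**Proof of Theorem 3.** An empirical distribution of $n'\ge1$ independent draws on at most $N$ cells has expected $\ell^1$ error at most $\sqrt{N/n'}$, by the Cauchy–Schwarz inequality. Changing one draw changes the error by at most $2/n'$. By McDiarmid's inequality, the error exceeds
$$\big\{\sqrt N+\sqrt{2\log(1/\delta)}\big\}/\sqrt{n'}$$
with probability at most $\delta$.

Apply this bound to each of the $|\mathcal I|+2$ subsamples, conditional on its own membership, with $\delta=\alpha2^{-\ell}/(|\mathcal I|+2)$. Let $\eta_\ell$ be the largest error at level $\ell$. By a union bound, with probability at least $1-\alpha$, either $n_{\min}=0$ or $\eta_\ell\le\varepsilon_\ell$ for all $\ell$. When $n_{\min}=0$, parts (i) and (ii) are trivial, with $\varepsilon_\ell=\infty$. Assume $n_{\min}\ge1$.

For nonnegative $\nu_i$ of total mass one, the triangle inequality gives
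$$\bigg|\,\Big\|\widehat Q_d-\sum_i\nu_i\otimes\widehat G_i\Big\|_1-\Big\|Q_d-\sum_i\nu_i\otimes G_i\Big\|_1\bigg|\le2\eta_\ell. \tag{11}$$
On the event above, the cell masses of every solution of (2) are therefore feasible at every level. By Lemma 1, this proves part (i).

Let $H$ be as in part (ii). By Theorem 1(i), $\int H\,dQ_d=\mu(d)$. By (3), $\int H\,d(\nu_i\otimes G_i)=y(i)\nu_i(1)$. For every feasible $\nu$, inequality (11) then gives
$$\Big|\sum_iy(i)\nu_i(1)-\mu(d)\Big|\le2\|H\|_\infty(\varepsilon_\ell+\eta_\ell).$$
Every point of $\widehat C$ is thus within $4\|H\|_\infty(\varepsilon_\ell+\eta_\ell)$ of $\theta$, whether or not the event occurs. On the event, this proves part (ii).

If $F$ identifies $\theta$, Theorem 1(iii) supplies such an $H$ at a fixed level $\ell$. Since $n_{\min}/n$ converges almost surely to a positive constant, both $\varepsilon_\ell$ and $\eta_\ell$ are $O_p(n^{-1/2})$. This proves part (iii). □
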